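\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\st}{\quad\textrm{s.t.}\quad}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\supp}{supp}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{defn}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{algo}[prop]{Algorithm}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}
\newtheorem{example}[prop]{Example}

\begin{document}
\title{Global and Generic Exactness of a Penalty Approach for
$\ell_0$-Sparse Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a penalty approach of Kanzow and Wei{\ss} for nonlinear programs
with an $\ell_0$-term in the objective function. Their exactness theorem
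says that, for large penalty parameters, stationary points of the penalized
problem are stationary for a complementarity reformulation. It requires
these points to be close to a given stationary point of the reformulation
at which a Mangasarian--Fromovitz condition holds. We replace this condition
by two local error bounds, the second of which is necessary in the presence
of the first. For tame data, in particular for polynomial or real analytic
functions, we prove two stronger results. First, under error bounds, the
closeness requirement disappears for second-order stationary points: one
penalty threshold works on an entire compact set, and the penalty method
terminates finitely. Second, for almost every linear perturbation of the
objective function, the exactness theorem holds without any constraint
qualification. Examples show the role of the remaining assumptions.
\end{abstract}

\section{Introduction}\label{Sec:Intro}

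The subject of this paper is the sparse optimization problem
\begin{equation}
  \min_x \ f(x)+\rho\norm{x}_0 \st x\in X, \tag{SPO}\label{SPO}
\end{equation}
where $\rho>0$, the term $\norm{x}_0$ counts the nonzero components of $x$, and
\[
  X:=\{x\in\RR^n \mid g(x)\le 0,\ h(x)=0,\ x_i\ge 0\ (i\in I_+)\}
\]
for some $I_+\subseteq\{1,\dots,n\}$. The function $f$ and the vector-valued
functions $g,h$ are at least continuously differentiable on $\RR^n$.

Such problems can be treated by convex approximations, by nonconvex
approximations, or by exact reformulations. We are concerned with the last
possibility. Building on \cite{Feng,KSW}, Kanzow and Wei{\ss} \cite{KW1} use
the reformulation
\begin{equation}
  \min_{x,y}\ f(x)+p(y) \st x\in X,\ y\ge 0,\ x\circ y=0
  \tag{SPOcp}\label{SPOcp}
\end{equation}
with a suitable separable convex function $p$, together with the penalized
problem
\begin{equation}
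  \min_{x,y}\ f(x)+p(y)+\alpha|x|^Ty \st x\in X,\ y\ge 0.
  \tag{Pen($\alpha$)}\label{Pen}
\end{equation}
They take $I_+=\{1,\dots,n\}$, so that \eqref{Pen} is smooth. Let us call the
penalty \emph{locally exact} at a stationary point $(x^*,y^*)$ of
\eqref{SPOcp} if there are $\alpha^*>0$ and a neighborhood of $(x^*,y^*)$ in
which every stationary point of \eqref{Pen}, for any $\alpha\ge\alpha^*$, is
stationary for \eqref{SPOcp}. The central exactness result
\cite[Thm.~6.5]{KW1}, which generalizes a theorem of Ralph and Wright
\cite{RalphWright}, gives local exactness if a Mangasarian--Fromovitz
condition, called SP-MFCQ, holds at $x^*$.

This theorem has two restrictions. SP-MFCQ fails at every point having fewer
nonzero components than there are equality constraints, which is the typical
situation in sparse recovery. Moreover, the iterates of a penalty method
need not enter the neighborhood provided by the theorem, see
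\cite[Ex.~6.4]{KW1}. We obtain the following improvements.
\begin{itemize}
\item[(a)] \emph{Error bounds.} Suppose that the constraints defining $X$ have
a local error bound. Then local exactness holds for all objective functions
if and only if the constraints of the tightened program have a local error
bound (Theorem~\ref{Thm:Local}).
\item[(b)] \emph{Global exactness.} Let the data be tame and twice
continuously differentiable. Suppose that an error bound condition, SP-EB,
holds on a compact set $C\subseteq X$. Then, for all large $\alpha$, all local
minima and all second-order points of \eqref{Pen} with $x\in C$ are stationary
for \eqref{SPOcp} (Theorem~\ref{Thm:Global}). SP-EB follows from SP-MFCQ and
is automatic for affine constraints.
\item[(c)] \emph{No constraint qualification.} Let the data be tame and
$f,g,h$ be twice continuously differentiable. For almost every $v\in\RR^n$,
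the penalty with objective function $f(x)+v^Tx$ is locally exact at every
stationary point of \eqref{SPOcp}, however degenerate the constraints are
(Theorem~\ref{Thm:Generic}).
\end{itemize}
Statements (b) and (c) are our main results.

The closest work is the sequel \cite{KW2}, which introduces the term $|x|^Ty$
for free variables and studies exactness for minima and stationary points.
It also admits abstract set constraints, which we do not treat. It works
with generalized versions of SP-MFCQ and quasi-normality, and shows that an
error bound for the tightened program makes local minima of \eqref{SPO} into
local minima of \eqref{Pen}. Our results go in the opposite direction. For
global minima, exactness of related penalties is established in
\cite{LiuBiPan}. The sufficiency part of (a) follows a known principle,
namely that a uniform descent rate of the penalty term excludes infeasible
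stationary points, see \cite{Dolgopolik} and the references there.

Regarding (b), the idea that negative curvature of a sparsity penalty rules
out small nonzero components is familiar from unconstrained problems
\cite{ChenXuYe,Soubies}. For general programs with complementarity
constraints, Anitescu, Tseng, and Wright \cite{ATW} prove finite termination
of an elastic-mode penalty method that computes second-order points, assuming
a linear independence condition. We show that (b) fails for $C^\infty$ data
under SP-MFCQ, so that a different argument is needed. Ours differentiates
along definable curves, a technique that also underlies nonsmooth Sard
theorems \cite{BDLS}. Regarding (c), generic properties of a fixed
semialgebraic problem under linear perturbations are developed in \cite{DIL},
and \cite{BHP} obtains constraint qualifications by perturbing the
constraints. In (c), the constraints stay fixed, and the difficulty is to find
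one neighborhood that works for all large $\alpha$.

Section~\ref{Sec:Background} collects stationarity concepts and facts on tame
functions, and Section~\ref{Sec:CQs} discusses the error bound conditions.
Statements (a), (b), and (c) are proved in Sections~\ref{Sec:Local},
\ref{Sec:Global}, and \ref{Sec:Generic}, respectively. They are applied to the
penalty method in Section~\ref{Sec:Algorithm}, and Section~\ref{Sec:Final}
lists some open points.

Our notation is as follows. We put $I_0(x):=\{i\mid x_i=0\}$ and
$\supp x:=\{i\mid x_i\ne0\}$. The product $x\circ y$, the absolute value $|x|$,
and the positive part $x_+$ are taken componentwise. Further, $x_J$ is the
subvector with indices in $J$, $e_i$ is the $i$-th unit vector, and
$\norm{\cdot}$ is the Euclidean norm, with closed balls $B(x,r)$. A maximum
of an empty family of nonnegative numbers is zero.

\section{Mathematical Background}\label{Sec:Background}

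As in \cite{KW1}, let $p(y)=\sum_{i=1}^np_i(y_i)$, where each
$p_i\colon\RR\to\RR$ is convex and continuously differentiable, has a unique
minimizer $s_i>0$, and satisfies $p_i(0)-p_i(s_i)=\rho$. Then $p_i'$ is
nondecreasing and vanishes only at $s_i$, so that
\[
  \tau_i:=-p_i'(0)>0 .
\]
For an index set $J$, let $s^J$ be the vector with components $s_i$ for
$i\in J$ and $0$ otherwise. In all examples of this paper,
$I_+=\{1,\dots,n\}$, $\rho=\frac12$, and $p_i(t)=\frac12(t-1)^2$.

We collect the constraints in $c(x):=(g(x),h(x),-h(x),-x_{I_+})$, so that
$X=\{x\mid c(x)\le0\}$. Let $L(x,\lambda):=f(x)+\lambda^Tc(x)$ and, for $x\in X$,
\begin{gather*}
  A(x):=\{j\mid c_j(x)=0\},\qquad
  \Lambda(x):=\{\lambda\ge0\mid\lambda_j=0\ (j\notin A(x))\},\\
  N(x):=c'(x)^T\Lambda(x),\qquad
  \Sgn(x):=\{\xi\in[-1,1]^n\mid \xi\circ x=|x|\}.
\end{gather*}
Put $X_J:=\{x\in X\mid x_J=0\}$. We call $x\in X_J$ \emph{$J$-stationary} if
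\begin{equation}\label{Eq:Jstat}
  \nabla_{x_i}L(x,\lambda)=0\quad(i\notin J)\qquad
  \text{for some }\lambda\in\Lambda(x).
\end{equation}
These are the KKT conditions for minimizing $f$ over $X_J$. For $J=I_0(x)$,
this problem is the tightened program, and \eqref{Eq:Jstat} is the
\emph{S-stationarity} of \cite{KW1}.

A pair $(x,y)$ is a stationary (KKT) point of \eqref{SPOcp} if and only if $x$
is S-stationary and $y=s^{I_0(x)}$. Indeed, if $x_i=0$, the KKT condition for
$y_i$ reads $p_i'(y_i)\ge0$, $y_ip_i'(y_i)=0$, which means $y_i=s_i$. The free
multiplier of $x_iy_i=0$ then absorbs the condition for $x_i$. If $x_i\ne0$,
then $y_i=0$, the multiplier absorbs the condition for $y_i$, and
$\nabla_{x_i}L(x,\lambda)=0$ remains.

\begin{defn}\label{Def:Stat}
Let $\alpha>0$, $\varepsilon\ge0$, $x\in X$, and $y\ge0$.
\begin{itemize}
\item[(a)] The pair $(x,y)$ is \emph{$\varepsilon$-stationary} for \eqref{Pen}
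if, for some $\lambda\in\Lambda(x)$ and $\xi\in\Sgn(x)$,
\begin{gather}
  \norm{\nabla_xL(x,\lambda)+\alpha\, y\circ\xi}\le\varepsilon,\label{Eq:x}\\
  \nabla p(y)+\alpha|x|\ge0,\qquad y\circ(\nabla p(y)+\alpha|x|)=0.\label{Eq:y}
\end{gather}
\item[(b)] Let $f,g,h,p$ be twice continuously differentiable. The pair is an
\emph{$\varepsilon$-second-order point} if $\lambda,\xi$ in (a) can be chosen
such that
\begin{equation}\label{Eq:SO}
  d^T\nabla^2_{xx}L(x,\lambda)d+2\alpha(\xi\circ d)^T\eta
  +\eta^T\nabla^2p(y)\eta\ge-\varepsilon(\norm{d}^2+\norm{\eta}^2)
\end{equation}
whenever $\nabla c_j(x)^Td=0$ $(j\in A(x))$, $d_i=0$ $(i\in I_0(x))$, and
$\eta_i=0$ $(i\in I_0(y))$.
\end{itemize}
For $\varepsilon=0$, we speak of \emph{stationary} and \emph{second-order points}.
\end{defn}

\noindent
If $I_+=\{1,\dots,n\}$, we may replace each $\xi_i$ by $1$ after adding
$\alpha y_i(1-\xi_i)$ to the multiplier of $x_i\ge0$. For $\varepsilon=0$, part
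(a) then gives the usual KKT conditions, as used in \cite{KW1}, and part (b) the
usual weak second-order necessary condition. Condition \eqref{Eq:y} says that
$y$ minimizes $p(y)+\alpha|x|^Ty$ over $y\ge0$. In particular, it holds at
every local minimum of \eqref{Pen}.

\begin{lem}\label{Lem:y}
Let $x$ and $y\ge0$ satisfy \eqref{Eq:y}. Then:
\begin{itemize}
\item[(a)] $y_i\le s_i$, with equality if and only if $x_i=0$.
\item[(b)] If $y_i>0$, then $\alpha|x_i|=-p_i'(y_i)\le\tau_i$.
\item[(c)] If $(x,y)$ is stationary for \eqref{Pen}, then it is stationary for
\eqref{SPOcp} if and only if $x\circ y=0$.
\end{itemize}
\end{lem}

\begin{proof}
Part (b) follows from \eqref{Eq:y} and the monotonicity of $p_i'$. It implies
(a) when $y_i>0$. If $y_i=0$, then $\alpha|x_i|\ge\tau_i>0$, so (a) holds as
well. Finally, if $x\circ y=0$, then $y=s^{I_0(x)}$ by (a), and \eqref{Eq:x}
with $\varepsilon=0$ shows that $x$ is S-stationary. The other implication in
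(c) is trivial.
\end{proof}

We call the data \emph{tame} if there is an o-minimal structure on the real
field in which the restrictions of $f,g,h,p$ to compact boxes are all
definable. This covers semialgebraic functions, real analytic functions, and
their sums, products, and compositions. In particular, it covers all
applications in \cite{KW1}. We use the following standard facts, see
\cite{vdD,vdDM}.
\begin{itemize}
\item[(T.1)] Sets and functions described by first-order formulas in definable
objects are definable. This includes derivatives. An unbounded definable
subset of $(0,\infty)$ contains a ray $(a,\infty)$. A definable function on a
ray has a limit in $[-\infty,\infty]$ at infinity.
\item[(T.2)] (Definable choice.) A definable family of nonempty sets has a
definable selection.
\item[(T.3)] Let $q\ge0$, and let $F$ be a definable map on
$\Omega\subseteq\RR^q\times\RR$. Suppose that
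$\{\alpha\mid(v,\alpha)\in\Omega\}$ contains a ray for every $v$ in some open
ball. Then there are a smaller open ball $U$ and a number $a$ such that
$U\times(a,\infty)\subseteq\Omega$ and, on this product, $F$ is of class $C^2$
and each of its components has constant sign in $\{-1,0,1\}$.
\item[(T.4)] The dimension of definable sets agrees with the usual one for
manifolds and does not increase under definable maps. A definable subset of
$\RR^n$ with empty interior has Lebesgue measure zero. If
$G\subseteq\RR^n\times\RR^n$ is definable with $\dim G\le n$, then the set of all
$v$ for which $\{x\mid(v,x)\in G\}$ is infinite is definable and has empty
interior.
\end{itemize}
Fact (T.3) is a direct consequence of $C^2$ cell decomposition: take the
uppermost cell over an open cell of $\RR^q$, and a ball whose closure lies in
the latter. For $q=0$, it is a statement about curves.

\begin{lem}\label{Lem:Decay}
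Let $\varphi\colon(a,\infty)\to\RR$ be bounded, definable, and of class $C^2$.
Then $\alpha\varphi'(\alpha)\to0$ and $\alpha^2\varphi''(\alpha)\to0$ as
$\alpha\to\infty$.
\end{lem}

\begin{proof}
By (T.1), $\alpha\varphi'(\alpha)$ has a limit. If it were nonzero, $|\varphi|$
would grow at least logarithmically. The same argument, applied to the
eventually bounded function $\alpha\varphi'(\alpha)$, gives
$\alpha\varphi'(\alpha)+\alpha^2\varphi''(\alpha)\to0$.
\end{proof}

\section{Constraint Qualifications}\label{Sec:CQs}

Following \cite{KW1}, \emph{SP-MFCQ} at $\bar x\in X$ means the standard MFCQ
for the system
\begin{equation}\label{Eq:TNLP}
  g(x)\le0,\quad h(x)=0,\quad x_i=0\ (i\in I_0(\bar x)).
\end{equation}
SP-LICQ, SP-RCPLD, and the constant rank condition SP-CRCQ are obtained from
\eqref{Eq:TNLP} in the same way. We work with the following conditions instead.

\begin{defn}\label{Def:EB}
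Let $\bar x\in X$ and $J\subseteq I_0(\bar x)$. We say that \emph{EB$(J)$} holds
at $\bar x$ if there is $\kappa>0$ such that
\[
  \dist(x,X_J)\le\kappa\big(\norm{c(x)_+}_\infty+\norm{x_J}_1\big)
  \quad\text{for all $x$ near $\bar x$}.
\]
We say that \emph{SP-EB} holds at $\bar x$ if EB$(J)$ holds there for every
$J\subseteq I_0(\bar x)$.
\end{defn}

\noindent
Thus EB$(\emptyset)$ is the usual local error bound for $X$, and
EB$(I_0(\bar x))$ is the one for the tightened program.

\begin{prop}\label{Prop:EB}
SP-EB holds at $\bar x\in X$ if SP-MFCQ or SP-CRCQ holds at $\bar x$, or if $g$
and $h$ are affine.
\end{prop}

\begin{proof}
Describe $X_J$ by $g(x)\le0$, $h(x)=0$, $x_J=0$, and $x_i\ge0$
$(i\in I_+\setminus J)$. Up to signs, the active gradients of this system form
a subfamily of those of \eqref{Eq:TNLP}, where the multipliers of the vectors
$e_i$ are unrestricted. Hence the system satisfies MFCQ, satisfies CRCQ, or is
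affine, respectively. Each of these properties implies that the distance to
the solution set is locally bounded by a multiple of the constraint
violation, see \cite{Robinson}, \cite{Minchenko}, and \cite{Hoffman}.
\end{proof}

\noindent
The next two consequences of an error bound are well known, cf.\ \cite{HJO}.
We include the short proof.

\begin{lem}\label{Lem:Mult}
Let EB$(\emptyset)$ hold at $\bar x$ with constant $\kappa$. Then the following
is true for all $x\in X$ near $\bar x$.
\begin{itemize}
\item[(a)] Each $w\in N(x)$ equals $c'(x)^T\lambda$ for some
$\lambda\in\Lambda(x)$ with $\norm{\lambda}_1\le\kappa\norm{w}$.
\item[(b)] Let $\varphi$ be continuously differentiable and $b\ge0$. If $x$ is a
local minimum of $\psi(z):=\varphi(z)+b^T|z|$ over $X$, then
$-\nabla\varphi(x)-b\circ\xi\in N(x)$ for some $\xi\in\Sgn(x)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $P$ be the convex hull of $0$ and the vectors $\nabla c_j(x)$, $j\in A(x)$,
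and let $\sigma_P$ be its support function. Fix $d\in\RR^n$, and let $z_t$ be a
projection of $x+td$ onto $X$. Then $\norm{z_t-x}\le2t\norm{d}$ and, by the
error bound,
\[
  \norm{x+td-z_t}\le\kappa t\sigma_P(d)+o(t)\qquad(t\downarrow0).
\]
(a) For $j\in A(x)$, we have $\nabla c_j(x)^T(z_t-x)=c_j(z_t)+o(t)\le o(t)$.
Hence $w^T(z_t-x)\le o(t)$, and so $w^Td\le\kappa\norm{w}\sigma_P(d)$. Since $d$
is arbitrary, $w\in\kappa\norm{w}P$.
\medskip

\noindent
(b) Let $\ell$ be a local Lipschitz constant of $\psi$. From
$\psi(z_t)\ge\psi(x)$, we get $\psi'(x;d)+\ell\kappa\sigma_P(d)\ge0$ for all $d$.
The left-hand side is the support function of the compact convex set
$\nabla\varphi(x)+b\circ\Sgn(x)+\ell\kappa P$, which therefore contains $0$.
\end{proof}

\section{Exactness under Error Bounds}\label{Sec:Local}

Tameness is not needed in this section. Everything rests on the following
estimate.

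\begin{lem}\label{Lem:Key}
Let $\varepsilon\ge0$, $\bar x\in X$, and $\emptyset\ne J\subseteq I_0(\bar x)$.
Assume EB$(\emptyset)$ and EB$(J)$ at $\bar x$, and let $\omega$ be a common
nondecreasing modulus of continuity of the gradients $\nabla c_j$ on
$B(\bar x,1)$. Then there are $K\ge1$ and a neighborhood $U$ of $\bar x$ such that
\begin{equation}\label{Eq:Key}
  \min_{i\in J}y_i\le K\Big(\frac1\alpha+\omega\big(K\norm{x_J}_1\big)
  +\max_{i\notin J}y_i\Big)
\end{equation}
for all $\alpha\ge1$ and all $\varepsilon$-stationary points $(x,y)$ of
\eqref{Pen} with $x\in U$ and $x_J\ne0$.
\end{lem}

\begin{proof}
Choose $U\subseteq B(\bar x,\frac12)$ such that both error bounds and
Lemma~\ref{Lem:Mult} hold on $U$ with a common $\kappa$. Let $z$ be a
projection of $x$ onto $X_J$. Then $z\in B(\bar x,1)$ and
$t:=\norm{z-x}\le\kappa\norm{x_J}_1$.

Put $\ell:=\varepsilon+\max_{B(\bar x,1)}\norm{\nabla f}$. By \eqref{Eq:x}, there
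is $w\in N(x)$ with $\norm{w+\alpha y\circ\xi}\le\ell$, and
Lemma~\ref{Lem:y}(a) gives $\norm{w}\le\alpha(\ell+\norm{s})$. For $j\in A(x)$,
the mean value theorem and $c_j(z)\le0$ yield
$\nabla c_j(x)^T(z-x)\le\omega(t)t$. By Lemma~\ref{Lem:Mult}(a), we obtain
$w^T(z-x)\le\kappa\norm{w}\omega(t)t$. Consequently,
\[
  (y\circ\xi)^T(x-z)\le\frac{\ell t+w^T(z-x)}{\alpha}
  \le\Big(\frac\ell\alpha+\kappa(\ell+\norm{s})\,\omega(t)\Big)t .
\]
Since $z_J=0$, we also have
\[
  (y\circ\xi)^T(x-z)\ge\norm{x_J}_1\min_{i\in J}y_i
  -\sqrt n\,t\max_{i\notin J}y_i .
\]
Combine both inequalities, use $t\le\kappa\norm{x_J}_1$, and divide by
$\norm{x_J}_1$.
\end{proof}

\noindent
By Proposition~\ref{Prop:EB}, the following characterization contains
\cite[Thm.~6.5]{KW1}.

\begin{thm}\label{Thm:Local}
Let $x^*\in X$, $I:=I_0(x^*)$, and $y^*:=s^I$. Assume EB$(\emptyset)$ at $x^*$.
Then the following statements are equivalent.
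\begin{itemize}
\item[(a)] EB$(I)$ holds at $x^*$.
\item[(b)] The penalty is locally exact at $(x^*,y^*)$ for every continuously
differentiable $f$ for which $(x^*,y^*)$ is stationary for \eqref{SPOcp}.
\end{itemize}
\end{thm}

\begin{proof}
(a) $\Rightarrow$ (b): Otherwise, by Lemma~\ref{Lem:y}(c), there are
$\alpha_k\to\infty$ and corresponding stationary points
$(x^k,y^k)\to(x^*,y^*)$ with $x^k\circ y^k\ne0$. For large $k$,
Lemma~\ref{Lem:y}(b) gives $y_i^k=0$ for $i\notin I$, hence $x^k_I\ne0$. In
\eqref{Eq:Key} with $J=I$, the right-hand side tends to $0$, while the
left-hand side tends to $\min_{i\in I}s_i>0$. This is a contradiction.
\medskip

\noindent
(b) $\Rightarrow$ (a): Suppose that EB$(I)$ fails, and put $r(x):=|x|^Ty^*$. If
$\dist(\cdot,X_I)$ were bounded by a multiple of $r$ on $X$ near $x^*$, then
projecting onto $X$ and using EB$(\emptyset)$ would give EB$(I)$. Hence there
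are $a^k\in X$ with $a^k\to x^*$ and $d_k:=\dist(a^k,X_I)>k\,r(a^k)$. Let $x^k$
minimize
\[
  r(x)+\frac{4}{kd_k}\norm{x-a^k}^2
\]
over $X$. Comparison with $a^k$ gives $\norm{x^k-a^k}<d_k/2$. Thus $x^k_I\ne0$
and $x^k\to x^*$. For large $k$, Lemma~\ref{Lem:Mult}(b) provides
$\xi^k\in\Sgn(x^k)$ with
\begin{equation}\label{Eq:Slope}
  -b^k-y^*\circ\xi^k\in N(x^k),\qquad\text{where }
  b^k:=\frac{8(x^k-a^k)}{kd_k}\to0 .
\end{equation}

Fix $\alpha>0$ with $\alpha|x_i^*|>\tau_i$ for all $i\notin I$, and let
$y^k(\alpha)$ minimize $p(y)+\alpha|x^k|^Ty$ over $y\ge0$. For $i\notin I$, we
have $y_i^k(\alpha)=0$ for large $k$. For $i\in I$, we have
$0\ge p_i'(y_i^k(\alpha))\ge-\alpha|x_i^k|\to0$. Therefore $y^k(\alpha)\to y^*$
as $k\to\infty$. By a diagonal argument, we can pass to a subsequence and find
$\alpha_k\to\infty$ such that $y^k:=y^k(\alpha_k)$ and
$t_k:=\frac12\norm{x^k-x^*}>0$ satisfy
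\[
  \alpha_k\big(\norm{b^k}+\norm{y^k-y^*}\big)\to0,\qquad t_{k+1}\le t_k/4 .
\]
Then $v^k:=\alpha_k(b^k+(y^*-y^k)\circ\xi^k)\to0$, and the balls $B(x^k,t_k)$
are pairwise disjoint. Take a smooth function $\chi$ which is supported in
$B(0,1)$ and equals $1$ near $0$, and set
\[
  f(x):=\sum_k\chi\Big(\frac{x-x^k}{t_k}\Big)(v^k)^T(x-x^k).
\]
On the $k$-th ball, we have $\norm{x-x^*}\ge t_k$, $|f|=O(t_k\norm{v^k})$, and
$\norm{\nabla f}=O(\norm{v^k})$. Hence $f$ is continuously differentiable with
$\nabla f(x^*)=0$ and $\nabla f(x^k)=v^k$. The first identity shows that
$(x^*,y^*)$ is stationary for \eqref{SPOcp}. The second one and
\eqref{Eq:Slope} show that $(x^k,y^k)$ is stationary for \eqref{Pen} with
$\alpha=\alpha_k$. These points converge to $(x^*,y^*)$ and satisfy
$x^k\circ y^k\ne0$ for large $k$. So (b) fails.
\end{proof}

\noindent
Away from the stationary points of \eqref{SPOcp}, complementarity can fail.
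Lemma~\ref{Lem:Key} also tells us by how much.

\begin{thm}\label{Thm:Rate}
Let $g'$ and $h'$ be locally Lipschitz continuous, let SP-EB hold at every
point of a compact set $C\subseteq X$, and let $\varepsilon\ge0$. Then there are
$\Gamma,\alpha^*>0$ such that, for $\alpha\ge\alpha^*$, every
$\varepsilon$-stationary point $(x,y)$ of \eqref{Pen} with $x\in C$ satisfies
\[
  y_i\le\frac\Gamma\alpha\quad(i\in\supp x)\qquad\text{and}\qquad
  |x|^Ty\le\frac{\Gamma\norm{\tau}_1}{\alpha^2}.
\]
\end{thm}

\begin{proof}
By compactness, it suffices to consider $x$ near a fixed $\bar x\in C$. For
large $\alpha$, Lemma~\ref{Lem:y}(b) gives $\supp y\subseteq I_0(\bar x)$ and
$\norm{x_J}_1\le\norm{\tau}_1/\alpha$ for all $J\subseteq\supp y$. We may take
$\omega$ linear, and $K$ and $U$ independent of $J$, in Lemma~\ref{Lem:Key}.

Number the components so that $y_1\ge\dots\ge y_n\ge y_{n+1}:=0$, and let $q$ be
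the number of positive ones. Suppose that $x_i\ne0$ and $i\le q$. For
$j=i,\dots,q$, estimate \eqref{Eq:Key} applies to $J=\{1,\dots,j\}$. It yields
$y_j\le K'(1/\alpha+y_{j+1})$, with $K'\ge1$ independent of $x$, $y$, and
$\alpha$. Backward induction from $y_{q+1}=0$ gives $y_i\le n(K')^n/\alpha$.
The second claim now follows from Lemma~\ref{Lem:y}(b).
\end{proof}

\begin{example}\label{Ex:Saddle}
Take $X=[0,\infty)$ and $f(x)=-x$, as in \cite[Ex.~6.4]{KW1}. For $\alpha>1$,
the pair $(x,y)=(\alpha^{-1}-\alpha^{-2},\alpha^{-1})$ is stationary for
\eqref{Pen}. So both orders in Theorem~\ref{Thm:Rate} are attained, and
exactness on compact sets requires more than first-order conditions.
\end{example}

\section{Global Exactness}\label{Sec:Global}

We first show that, at second-order points, every $y_i$ is either exactly zero
or close to $s_i$. No constraint qualification is needed for this.

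\begin{thm}\label{Thm:Gap}
Let the data be tame and twice continuously differentiable. Let $C\subseteq X$
be compact, $\varepsilon\ge0$, and $\theta>0$. Then there is $\alpha^*>0$ such
that, for $\alpha\ge\alpha^*$, every $\varepsilon$-second-order point and every
local minimum $(x,y)$ of \eqref{Pen} with $x\in C$ satisfies
\[
  y_i=0\quad\text{or}\quad s_i-\theta\le y_i\le s_i\qquad(i=1,\dots,n).
\]
\end{thm}

\begin{proof}
We may enlarge $C$ to the intersection of $X$ with a compact box. Assume that
the claim is false. We derive a contradiction in four steps.
\medskip

\noindent
(a) For an index $i$, consider the triples $(\alpha,x,y)$ such that $x\in C$,
$0<y_i<s_i-\theta$, and $(x,y)$ is an $\varepsilon$-second-order point or a local
minimum of \eqref{Pen}. Since $x\in C$ and $0\le y\le s$, these triples form a
definable set. For some $i$, it contains triples with arbitrarily large
$\alpha$. By (T.1)--(T.3), it contains the graph of a bounded definable $C^2$
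curve $\alpha\mapsto(x(\alpha),y(\alpha))$ on a ray, along which the signs of all
components of $x$, $y$, and $c(x)$ are constant.

The special form of $c$ plays no role in this proof. After reflecting some
coordinates, we may therefore assume that $x(\alpha)\ge0$. We omit the argument
$\alpha$ and denote derivatives along the curve by dots. Each $x_j$ is either
positive or identically zero, so
\begin{equation}\label{Eq:xi}
  \xi\circ\dot x=\dot x,\quad\xi\circ\ddot x=\ddot x\qquad
  \text{for all }\xi\in\Sgn(x).
\end{equation}
Differentiating the active constraints gives
\begin{equation}\label{Eq:Active}
  \nabla c_j(x)^T\dot x=0,\quad
  \dot x^T\nabla^2c_j(x)\dot x=-\nabla c_j(x)^T\ddot x\qquad(j\in A(x)).
\end{equation}

\noindent
(b) Put
$R:=\alpha^2\dot x^T\nabla^2f(x)\dot x+\alpha^2(\nabla f(x)+\alpha y)^T\ddot x$.
We claim that, for all $\alpha$ on the ray and all $\sigma\in\RR$,
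\begin{gather}
  |(\nabla f(x)+\alpha y)^T\dot x|\le\varepsilon\norm{\dot x},\label{Eq:A}\\
  R+2\sigma\alpha^2\dot x_i+p_i''(y_i)\sigma^2\ge
  -\varepsilon\big(\alpha^2\norm{\ddot x}+\alpha^2\norm{\dot x}^2+\sigma^2\big).
  \label{Eq:B}
\end{gather}
Fix $\alpha$. Suppose first that $(x,y)$ is an $\varepsilon$-second-order point,
and let $r:=\nabla_xL(x,\lambda)+\alpha y\circ\xi$, so that
$\norm{r}\le\varepsilon$. By \eqref{Eq:xi} and \eqref{Eq:Active},
\[
  (\nabla f(x)+\alpha y)^T\dot x=r^T\dot x,\qquad
  \alpha^2\dot x^T\nabla_{xx}^2L(x,\lambda)\dot x=R-\alpha^2r^T\ddot x .
\]
The first identity gives \eqref{Eq:A}. The direction
$(d,\eta):=(\alpha\dot x,\sigma e_i)$ is admissible in \eqref{Eq:SO} by (a) and
$y_i>0$. Together with the second identity, this gives \eqref{Eq:B}.

Now suppose that $(x,y)$ is a local minimum. The path
$t\mapsto(x(\alpha+\alpha t),\,y(\alpha)+t\sigma e_i)$ is feasible for small
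$|t|$. Evaluate the objective function of \eqref{Pen}, with the fixed parameter
$\alpha$, along this path. By \eqref{Eq:y}, its first derivative at $t=0$ is
$\alpha(\nabla f(x)+\alpha y)^T\dot x$, and this must vanish. Its second
derivative is the left-hand side of \eqref{Eq:B}, and this must be
nonnegative. The claim follows.
\medskip

\noindent
(c) Let $J:=\supp y$ and $u_j:=\alpha x_j$ for $j\in J$. By
Lemma~\ref{Lem:y}(b), $u_j=-p_j'(y_j)\in[0,\tau_j]$. Denote the limits of $y_j$
and $u_j$ for $\alpha\to\infty$ by $\bar y_j$ and $\bar u_j$.
Lemma~\ref{Lem:Decay}, applied to the components of $x$ and to $u_j$, yields
$\alpha\dot x\to0$, $\alpha^2\ddot x\to0$, and, for $j\in J$,
\[
  \alpha^2\dot x_j=\alpha\dot u_j-u_j\to-\bar u_j,\qquad
  \alpha^3\ddot x_j=\alpha^2\ddot u_j-2\alpha\dot u_j+2u_j\to2\bar u_j .
\]
Multiplying \eqref{Eq:A} by $\alpha$ and taking the limit, we obtain
$\sum_{j\in J}\bar y_j\bar u_j=0$. Therefore
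\[
  R=o(1)+\sum_{j\in J}y_j\,\alpha^3\ddot x_j\to2\sum_{j\in J}\bar y_j\bar u_j=0 .
\]

\noindent
(d) Taking the limit in \eqref{Eq:B} now gives
\[
  -2\sigma\bar u_i+\big(p_i''(\bar y_i)+\varepsilon\big)\sigma^2\ge0
  \qquad\text{for all }\sigma\in\RR .
\]
This forces $\bar u_i=0$. However, $\bar y_i\le s_i-\theta$ implies
$\bar u_i=-p_i'(\bar y_i)>0$.
\end{proof}

\noindent
The multipliers in this proof may grow arbitrarily fast, because
\eqref{Eq:Active} eliminates them. Combining the result with
Lemma~\ref{Lem:Key}, we arrive at our first main theorem.

\begin{thm}\label{Thm:Global}
Let the data be tame and twice continuously differentiable, let SP-EB hold at
every point of a compact set $C\subseteq X$, and let $\varepsilon\ge0$. Then there
is $\alpha^*>0$ such that the following statements hold for all
$\alpha\ge\alpha^*$.
\begin{itemize}
\item[(a)] Every $\varepsilon$-second-order point $(x,y)$ of \eqref{Pen} with
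$x\in C$ satisfies $x\circ y=0$. In particular, every second-order point with
$x\in C$ is stationary for \eqref{SPOcp}.
\item[(b)] Every local minimum $(x,y)$ of \eqref{Pen} with $x\in C$ is a
stationary point and a local minimum of \eqref{SPOcp}, and $x$ is a local
minimum of \eqref{SPO}.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma~\ref{Lem:Mult}(b), the local minima in (b) are stationary for
\eqref{Pen}. Suppose that there are $\alpha_k\to\infty$ and corresponding points
$(x^k,y^k)$ of either kind with $x^k\circ y^k\ne0$. Along a subsequence,
$x^k\to\bar x\in C$ and $J:=\supp y^k$ is constant. Then $x^k_J\ne0$, and
$x^k_J\to0$ by Lemma~\ref{Lem:y}(b). Hence $J\subseteq I_0(\bar x)$, and
Lemma~\ref{Lem:Key} gives $\min_{i\in J}y_i^k\to0$. This contradicts
Theorem~\ref{Thm:Gap} with $\theta=\frac12\min_is_i$. So $x\circ y=0$ in both
cases, and the stationarity claims follow from Lemma~\ref{Lem:y}(c).

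The feasible set of \eqref{SPOcp} is contained in that of \eqref{Pen}, and the
two objective functions agree on it. Thus the points in (b) are local minima
of \eqref{SPOcp}. Keeping $y=s^{I_0(x)}$ fixed, we see that $x$ is a local
minimum of $f$ on $X_{I_0(x)}$, where the $\ell_0$-term is constant near $x$. At
all other feasible points near $x$, this term is larger by at least $\rho$.
Since $f$ is continuous, $x$ is a local minimum of \eqref{SPO}.
\end{proof}

\noindent
Note that $\varepsilon$ need not be small, and that no stationary point of
\eqref{SPOcp} has to be given in advance. The next example shows that tameness
cannot be replaced by smoothness, even under SP-MFCQ.

\begin{example}\label{Ex:Wild}
Let $\psi(t):=e^{-1/t^2}\sin(1/t)$ for $t\ne0$ and $\psi(0):=0$, and consider the
$C^\infty$ data
\[
  f(x)=x_2-x_1,\qquad g_{1,2}(x)=1\pm\psi(x_1)-x_2 .
\]
The direction $e_2$ shows that SP-MFCQ holds on all of $X$. For $k\ge2$, let
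$t_k:=1/(k\pi)$, and let $\alpha_k$ be the larger root of
$t_k\alpha^2-\alpha+1=0$. Then $1<\alpha_k\to\infty$. Put $x^k:=(t_k,1)$ and
$y^k:=(1/\alpha_k,0)$. At a feasible point with $x_1=t_k+a$ and
$y_1=1/\alpha_k+b$, the objective function of \eqref{Pen} with $\alpha=\alpha_k$
exceeds its value at $(x^k,y^k)$ by
\[
  (x_2-1)+\tfrac12b^2+\alpha_kab+(\alpha_kx_2-1)y_2+\tfrac12y_2^2
  \ \ge\ |\psi(t_k+a)|-\tfrac12\alpha_k^2a^2 .
\]
Since $t_k$ is a simple zero of $\psi$, this is nonnegative for small $|a|$. So
the points $(x^k,y^k)$ form a bounded sequence of local minima with
$x_1^ky_1^k>0$.
\end{example}

\noindent
Nor can SP-EB be reduced to the two error bounds of Theorem~\ref{Thm:Local}, or
be replaced by SP-RCPLD.

\begin{example}\label{Ex:Faces}
Let $f(x)=-4x_2$ and $g(x)=x_2^2-x_1$. SP-LICQ holds on $X\setminus\{0\}$. At the
origin, SP-RCPLD and EB$(\{1,2\})$ hold trivially, and EB$(\emptyset)$ holds by
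Slater's condition, whereas EB$(\{1\})$ fails. For $\alpha>27$, there is
$t\in(2/\alpha,3/\alpha)$ with $\alpha t(1-\alpha t^2)=2$. The pair $x=(t^2,t)$,
$y=(1-\alpha t^2,0)$ is stationary for \eqref{Pen}, with multiplier $2/t$ for
$g$. On the admissible directions, the quadratic form in \eqref{Eq:SO} equals
$(4/t)d_2^2+4\alpha t\,d_2\eta_1+\eta_1^2$. It is positive definite because
$4/t>36>4\alpha^2t^2$. Thus $(x,y)$ is a second-order point with $x_1y_1>0$.
\end{example}

\section{Exactness without Constraint Qualifications}\label{Sec:Generic}

By Theorem~\ref{Thm:Local}, some condition on the constraints is needed for
local exactness to hold for all objective functions. We now show that none is
needed for almost all of them. Write $f_v(x):=f(x)+v^Tx$, and let $L_v$ be the
corresponding Lagrangian.

\begin{defn}\label{Def:Defect}
A pair $(\bar x,J)$ is a \emph{defect} of an objective function if $\bar x$ is
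$J$-stationary and there are $\alpha_k\to\infty$ and stationary points
$(x^k,y^k)\to(\bar x,s^J)$ of \eqref{Pen} with $\alpha=\alpha_k$ such that
$\supp y^k=J$ and $x^k_J\ne0$.
\end{defn}

\begin{prop}\label{Prop:Defect}
Let the data be tame, and let $f,g,h$ be twice continuously differentiable.
Then $f_v$ has no defect for almost all $v\in\RR^n$.
\end{prop}

\begin{proof}
Fix $J\ne\emptyset$ and a compact box $Q\subseteq\RR^n$. Let $D$ be the set of
all $v$ for which $f_v$ has a defect $(\bar x,J)$ with $\bar x$ in the interior
of $Q$. Countably many such sets cover all exceptional $v$. By (T.4), it
suffices to show that $D$ is definable and has empty interior.
\medskip

\noindent
(a) Let $S(v,\alpha)$ be the set of stationary points $(x,y)$ of \eqref{Pen},
with objective function $f_v$, such that
\[
  x\in Q,\quad x_J\ne0,\quad y_i\ge s_i/2\ (i\in J),\quad y_i=0\ (i\notin J).
\]
This is a definable family. We have $v\in D$ if and only if there are
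$\bar x\in X_J\cap\operatorname{int}Q$ and $\bar\lambda\in\Lambda(\bar x)$ with
\begin{equation}\label{Eq:Defect}
  \nabla_{x_i}L_v(\bar x,\bar\lambda)=0\ \ (i\notin J),\qquad
  \liminf_{\alpha\to\infty}\dist\big((\bar x,s^J),S(v,\alpha)\big)=0,
\end{equation}
where the distance to the empty set is $+\infty$. Hence $D$ is definable, and
by (T.2) we can choose $\bar x(v)$ and $\bar\lambda(v)$ definably. For each
$v\in D$, fact (T.1) shows that $S(v,\alpha)\ne\emptyset$ for all large $\alpha$
and that the lower limit in \eqref{Eq:Defect} is a limit. Choose
$(x(v,\alpha),y(v,\alpha))\in S(v,\alpha)$ definably such that it realizes the
distance in \eqref{Eq:Defect} up to $1/\alpha$. Then
\begin{equation}\label{Eq:Conv}
  (x(v,\alpha),y(v,\alpha))\to(\bar x(v),s^J)\qquad(\alpha\to\infty)
\end{equation}
for each $v\in D$.

Suppose that $D$ has nonempty interior. By (T.3), there are an open ball
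$U\subseteq D$ and $a>0$ such that, on $U\times(a,\infty)$, the maps
$x,y,\bar x,\bar\lambda$ are continuously differentiable and the components of
$x$, $c(x)$, and $c(\bar x)$ have constant signs.
\medskip

\noindent
(b) On $U\times(a,\infty)$, define
\begin{gather*}
  \Phi(v,\alpha):=f_v(x)+p(y)+\alpha|x|^Ty,\qquad
  \bar\Phi(v):=f_v(\bar x)+p(s^J),\\
  W(v,\alpha):=\bar\Phi(v)-\Phi(v,\alpha).
\end{gather*}
Let $\partial$ denote any partial derivative, and let $\lambda,\xi$ be
multipliers of $(x,y)$ at the point under consideration. Since the signs are
constant, $\partial|x|=\xi\circ\partial x$. The variation of $(x,y)$ therefore
contributes
\[
  (\nabla f_v(x)+\alpha y\circ\xi)^T\partial x
  +(\nabla p(y)+\alpha|x|)^T\partial y
\]
to $\partial\Phi$. The first term equals $-\lambda^Tc'(x)\partial x$, which is
zero because the active constraints vanish identically. The second term is
zero by \eqref{Eq:y} and $y_i\equiv0$ for $i\notin J$. In the same way,
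\[
  \nabla f_v(\bar x)^T\partial\bar x
  =\nabla_xL_v(\bar x,\bar\lambda)^T\partial\bar x
   -\bar\lambda^Tc'(\bar x)\partial\bar x=0
\]
by \eqref{Eq:Defect} and $\bar x_J\equiv0$. Only the explicit dependence on
$(v,\alpha)$ remains, so that
\begin{equation}\label{Eq:W}
  \nabla_vW=\bar x-x,\qquad\partial_\alpha W=-|x|^Ty<0 .
\end{equation}
By \eqref{Eq:Conv} and Lemma~\ref{Lem:y}(b), we have
$\alpha|x|^Ty=-\sum_{i\in J}y_ip_i'(y_i)\to0$. Hence $W(v,\alpha)\to0$ as
$\alpha\to\infty$, for each $v\in U$. Since $W$ is strictly decreasing in
$\alpha$, it follows that $W>0$.
\medskip

\noindent
(c) Fix a closed ball $B(v^0,r)\subseteq U$ with $r>0$. Let $M>0$ bound both
$\norm{\nabla_xL_v(\bar x(v),\bar\lambda(v))}_\infty$ and
$\frac12\norm{\nabla^2_{xx}L_v(z,\bar\lambda(v))}$ for all $v\in B(v^0,r)$ and
$z\in Q$. The feasibility of $x$, Taylor's theorem, and \eqref{Eq:Defect} give
\[
  f_v(x)\ge L_v(x,\bar\lambda)\ge f_v(\bar x)-M\norm{x_J}_1-M\norm{x-\bar x}^2 .
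\]
The definition of $S(v,\alpha)$ gives $p(y)\ge p(s^J)$, and also
$\alpha|x|^Ty\ge M\norm{x_J}_1$ once $\alpha\ge2M/\min_is_i$. For these
$\alpha>a$, we conclude that $W\le M\norm{x-\bar x}^2=M\norm{\nabla_vW}^2$. In
other words,
\begin{equation}\label{Eq:Eikonal}
  \norm{\nabla_v\sqrt W}\ge\mu:=\frac1{2\sqrt M}\qquad\text{on }B(v^0,r).
\end{equation}

\noindent
(d) Take $\alpha$ so large that \eqref{Eq:Eikonal} holds and
$\sqrt{W(v^0,\alpha)}<\mu r/4$. Then the function
\[
  v\mapsto\sqrt{W(v,\alpha)}+\frac{\mu}{4r}\norm{v-v^0}^2
\]
attains its minimum over $B(v^0,r)$ at an interior point. At this point,
$\norm{\nabla_v\sqrt W}\le\mu/2$, contrary to \eqref{Eq:Eikonal}.
\end{proof}

\noindent
We also need a finiteness property of a familiar type, cf.\ \cite{DIL}.

\begin{lem}\label{Lem:Finite}
Let the data be tame. Then, for almost all $v$ and for every $J$, each bounded
set contains only finitely many $J$-stationary points of $f_v$.
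\end{lem}

\begin{proof}
Fix $J$ and a bounded open box $Q$. Let $G$ be the definable set of all $(v,x)$
such that $x\in Q$ is $J$-stationary for $f_v$. For $(v,x)\in G$, we can write
$v=-\nabla f(x)+\phi'(x)^T\gamma$. Here $\phi=(\phi_1,\dots,\phi_q)$ is a
possibly empty subfamily of the functions $c_j$ and $x_i$ $(i\in J)$ such that
$\phi(x)=0$ and $\phi'(x)$ has rank $q$. For fixed $\phi$, the pairs
$(x,\gamma)\in Q\times\RR^q$ with these two properties form a definable manifold
of dimension $(n-q)+q=n$. Hence $\dim G\le n$, and (T.4) applies.
\end{proof}

\noindent
This brings us to our second main theorem. Part (a) is the conclusion of
\cite[Thm.~6.5]{KW1} without SP-MFCQ. Part (b) says that the mere existence of
a multiplier at the limit decides whether a sequence of second-order points
becomes exact.

\begin{thm}\label{Thm:Generic}
Let the data be tame, and let $f,g,h$ be twice continuously differentiable.
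There is a set $E\subseteq\RR^n$ of Lebesgue measure zero such that the following
statements hold for every objective function $f_v$ with $v\notin E$.
\begin{itemize}
\item[(a)] The penalty is locally exact at every stationary point of
\eqref{SPOcp}.
\item[(b)] Let $p$ be twice continuously differentiable, too. Let $(x^k,y^k)$ be
second-order points of \eqref{Pen} with $\alpha=\alpha_k\to\infty$ which converge
to $(\bar x,\bar y)$, and put $J:=\supp\bar y$. Then the following are
equivalent:
\begin{itemize}
\item[(i)] $\bar x$ is $J$-stationary;
\item[(ii)] $(x^k,y^k)$ is stationary for \eqref{SPOcp} for all large $k$;
\item[(iii)] $(x^k,y^k)=(\bar x,\bar y)$ for all large $k$.
\end{itemize}
\end{itemize}
\end{thm}

\begin{proof}
Let $E$ be the union of the exceptional sets from
Proposition~\ref{Prop:Defect} and Lemma~\ref{Lem:Finite}.
\medskip

\noindent
(a) Suppose that local exactness fails at $(x^*,y^*)$, and let $I:=I_0(x^*)$, so
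that $y^*=s^I$. There are stationary points $(x^k,y^k)\to(x^*,y^*)$ for
parameters $\alpha_k\to\infty$ with $x^k\circ y^k\ne0$. For large $k$,
Lemma~\ref{Lem:y}(b) gives $\supp y^k=I$, hence $x_I^k\ne0$. Since $x^*$ is
$I$-stationary, $(x^*,I)$ is a defect. This contradicts $v\notin E$.
\medskip

\noindent
(b) Theorem~\ref{Thm:Gap} shows that $\bar y=s^J$ and that $\supp y^k=J$ for
large $k$. By Lemma~\ref{Lem:y}(b), $\bar x_J=0$. If (i) holds, then $x_J^k=0$
for all large $k$, because $(\bar x,J)$ is not a defect. Now (ii) follows from
Lemma~\ref{Lem:y}(c). If (ii) holds, then, for large $k$, we have
$I_0(x^k)=J$, $y^k=s^J$, and $x^k$ is $J$-stationary. Hence
Lemma~\ref{Lem:Finite} gives (iii). Finally, (iii) and \eqref{Eq:x} imply (i).
\end{proof}

\noindent
In part (b), condition \eqref{Eq:x} shows that $\bar x$ is always an approximate
KKT point for minimizing $f_v$ over $X_J$. Thus (i)--(iii) hold whenever the
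constraints of $X_J$ have the cone continuity property of \cite{AMRS} at $\bar x$.

Since the constraints are not perturbed, Theorem~\ref{Thm:Generic} does not
reduce to the generic validity of a constraint qualification. For instance, if
$X=\{x\ge0\mid x_1x_2=0\}\subseteq\RR^2$, then the origin is S-stationary for
every $v$ and violates EB$(\emptyset)$. On the other hand, the set $E$ cannot be
omitted.

\begin{example}\label{Ex:Exceptional}
Let $f(x)=-(x_2-1)^2$ and $g(x)=(x_2-1)^4-x_1$. The pair $x^*=(0,1)$, $y^*=(1,0)$
is stationary for \eqref{SPOcp}. For $\alpha>2$, there is $t>0$ with
$\alpha t^2\in(\frac12,1)$ and $2\alpha t^2(1-\alpha t^4)=1$. Then
$x=(t^4,1+t)$, $y=(1-\alpha t^4,0)$ is stationary for \eqref{Pen}, with
multiplier $\alpha y_1$ for $g$. These points satisfy $x_1y_1>0$ and converge to
$(x^*,y^*)$ as $\alpha\to\infty$.
\end{example}

\section{Finite Termination of the Penalty Algorithm}\label{Sec:Algorithm}

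We apply our results to the following variant of \cite[Alg.~6.1]{KW1}.

\begin{algo}\label{Alg} (Penalty Method with Feasible Iterates)
\begin{enumerate}
\item Choose $\alpha_0>0$, $\beta>1$, and $\varepsilon\ge0$, and set $k:=0$.
\item Compute an $\varepsilon$-second-order point $(x^k,y^k)$ of \eqref{Pen} with
$\alpha=\alpha_k$.
\item If $x^k\circ y^k=0$, then STOP. Otherwise, set
$\alpha_{k+1}:=\beta\alpha_k$, increase $k$ by one, and go to 2.
\end{enumerate}
\end{algo}

\noindent
Step 2 asks for more than the corresponding step in \cite{KW1}. It uses
second-order information, and it requires feasibility, complementary
slackness, and the scalar conditions \eqref{Eq:y} to hold exactly. In return,
the tolerance $\varepsilon$ can stay fixed, and exact complementarity is reached
after finitely many steps.

\begin{thm}\label{Thm:Alg}
Let the data be tame and twice continuously differentiable, and let the iterates
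$x^k$ of Algorithm~\ref{Alg} stay in a compact set $C\subseteq X$.
\begin{itemize}
\item[(a)] If SP-EB holds on $C$, then the algorithm terminates. Its output
$(x,y)$ satisfies $y=s^{I_0(x)}$ and, for some $\lambda\in\Lambda(x)$,
$|\nabla_{x_i}L(x,\lambda)|\le\varepsilon$ for all $i\notin I_0(x)$.
\item[(b)] Let $\varepsilon=0$, and let the objective function be $f_v$ with
$v\notin E$. If the algorithm does not terminate, then there is no accumulation
point $(\bar x,\bar y)$ for which $\bar x$ is $(\supp\bar y)$-stationary. In
particular, no accumulation point is stationary for \eqref{SPOcp}.
\end{itemize}
\end{thm}

\begin{proof}
(a) By Theorem~\ref{Thm:Global}(a), the algorithm stops at the latest when
$\alpha_k\ge\alpha^*$. The properties of the output follow from
Lemma~\ref{Lem:y}(a) and \eqref{Eq:x}.
\medskip

\noindent
(b) If there were such an accumulation point, Theorem~\ref{Thm:Generic}(b),
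applied to a subsequence, would give $x^k\circ y^k=0$ for some $k$.
\end{proof}

\section{Final Remarks}\label{Sec:Final}

For tame problems, each of the two restrictions in the exactness theorem of
\cite{KW1} can be removed. Second-order points are exact on compact sets under
error bounds, and local exactness needs no constraint qualification for almost
all linear perturbations of the objective function. Our proofs of these two
results give no explicit value of $\alpha^*$, and it would be useful to bound it
for polynomial data. We have also not treated iterates that violate the
constraints of $X$, which are allowed in \cite{KW1}, or the abstract set
constraints of \cite{KW2}.

\end{document}
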